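# Matrix-Weighted Importance Sampling for Optimal Semi-Offline Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

When a new reinforcement learning policy cannot be tried safely, logged trajectories can be supplemented with expert annotations of actions that were not taken. Tang and Wiens showed how to use such annotations without bias, provided that the expert predicts returns under the very policy being evaluated. We remove this requirement: there may be several annotators, each reasoning under a different known policy. Our estimator replaces the scalar importance weight by a signed vector. It is unbiased under a linear-algebraic support condition. When episodes may end at any step, or the problem is a tree, this condition is also necessary for the existence of any unbiased estimator at any sample size. A Riccati recursion gives weights with the smallest variance among all estimators that are unbiased without a Markov assumption. For Markov problems we derive the corresponding bound and attain it asymptotically, at almost every instance, with an exactly unbiased estimator. Even under the original assumptions, the gain over every previously allowed weighting scheme can be exponential in the horizon.

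## 1 Introduction

In healthcare and similar domains, a policy must usually be assessed from data collected under current practice. Such data say little about rarely taken actions. Tang and Wiens [1] therefore proposed *semi-offline* evaluation, in which experts annotate counterfactual actions with predicted returns. Their main theorem states that a reweighted importance sampling estimator, C-PDIS, is unbiased if the annotations are unbiased for the Q-function of the evaluation policy and a support condition holds.

That theorem leaves three questions open. First, experts are more likely to predict what would happen under current practice than under an unfamiliar policy. C-PDIS is then biased, and the correction suggested in [1] depends on a fitted model. Second, the support condition is only shown to be sufficient. Third, variance is analyzed only for bandits, and the best weights are left undetermined even there. Later work on counterfactual annotations [2, 3] treats bandits, where the annotator's choice of future policy plays no role.

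We answer all three questions. The key is to keep one importance weight for each policy involved. Using an annotation made under a different policy creates an error that is a known linear combination of Q-functions, and a vector weight can carry this error forward until later observations cancel it. This leads to an exact condition for unbiased evaluation (Theorems 1 and 2) and to the optimal variance (Theorems 4 and 6). The impossibility results cover arbitrary unbiased estimators, including nonlinear ones that combine trajectories.

## 2 Problem Setup

We consider finite Markov decision processes (MDPs) with action set $\mathcal A$, state layers $\mathcal S_1,\dots,\mathcal S_T$ and a terminal state $\bot$. Time is part of the state, and discounting is absorbed into the rewards. For a pair $x=(s,a)$ we write $\pi(x)=\pi(a|s)$.

Each pair in layer $t$ has a known nonempty set of possible successors $\mathrm{Succ}(x)\subseteq\mathcal S_{t+1}\cup\{\bot\}$, where $\mathcal S_{T+1}=\emptyset$. Every state outside $\mathcal S_1$ is a successor of some pair. We write $x\to x'$ if $x'=(s',a')$ with $s'\in\mathrm{Succ}(x)\setminus\{\bot\}$. A *path* is a sequence $h=(x_1\to\dots\to x_t)$ starting in the first layer, and $h^-$ is $h$ without its last pair. The graph is a *tree* if every pair ends exactly one path.

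The initial distribution $d_1$, the transition distributions $P(\cdot|x)$ on $\mathrm{Succ}(x)$ and the reward distributions are unknown. The reward at $x$ has mean $\bar R(x)$ and variance $\sigma_R^2(x)$.

**Off-policy evaluation.** We observe $N$ independent trajectories of a known behavior policy $\pi_b$. The target is $v=\mathbb E_{\pi_e}[J]$, where $J=\sum_t r_t$ and $\pi_e$ is the evaluation policy. A pair is *unsupported* if $\pi_b(x)=0$.

**Counterfactual annotations.** Annotator $j\in\{0,\dots,k\}$ has a known *continuation policy* $\pi_j$, with $\pi_0=\pi_e$. For $j\ge1$ the probabilities $\pi_j(\cdot|s)$ may sum to less than one, so $\pi_j\equiv0$ describes an annotator of immediate rewards. Let $D(x)=\mathrm{diag}(\pi_0(x),\dots,\pi_k(x))$. The value functions of these policies form vectors in $\mathbb R^{k+1}$:
$$Q(x)=\bar R(x)\mathbf 1+\sum_{s'}P(s'|x)V(s'),\qquad V(s)=\sum_aD(s,a)Q(s,a),\qquad V(\bot)=0 .$$
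The coordinate vectors are $e_0,\dots,e_k$.

At step $t$, the indicator $c_t^{a,j}$ records whether annotator $j$ annotates action $a$. Given the past, the indicators have a known joint distribution that depends only on $(s_t,a_t)$. Put $q_j(s,a)=\Pr(c_t^{a,j}=1\mid s_t=s)$. We allow $q_0\equiv0$, in which case nobody annotates under $\pi_e$. An annotation $g_t^{a,j}$ is drawn from a distribution $G_j(s_t,a)$ with variance $\sigma_j^2(s_t,a)$. Given the past, the action and the indicators, the annotations, the reward and the next state are independent draws from their distributions.

**Assumption 1** (Annotation under the annotator's own policy). $G_j(x)$ has mean $Q_j(x)$ for all $j$ and $x$.

The perfect-annotation assumption of [1] is the case $k=0$.

An *instance* is a choice of all unknown distributions that satisfies Assumption 1, with moment generating functions finite near zero. It is *regular* if $d_1>0$, if $P(\cdot|x)>0$ on $\mathrm{Succ}(x)$, and if all reward and annotation variances are positive. An estimator is *unbiased* if its mean is $v$ at every instance on the given graph.

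## 3 Methods

### 3.1 Intuition

Consider two steps, each with one state and actions $\{\nearrow,\searrow\}$. The only nonzero reward is $1$, for $\nearrow$ at the second step. Let $\pi_b$ be uniform, and let $\pi_e$ play $\searrow$ and then $\nearrow$, so that $v=1$. Every counterfactual action is annotated without noise under $\pi_1=\pi_b$.

If the first action is $\searrow$, the equal-weight estimator C\*-PDIS of [1] returns $1$. Otherwise it returns the annotation $1/2$. Its mean is $3/4$.

The first-step annotation contributes $\frac12Q_1$ on average, so the factual branch must contribute $Q_0-\frac12Q_1$. That branch has probability $1/2$, so it should estimate $2Q_0-Q_1$. This puts weight $2\pi_e-\pi_b$ on the second action, namely $3/2$ on $\nearrow$ and $-1/2$ on $\searrow$. The two branches now return $3/2$ and $1/2$, whose mean is $1$. The correction needed only the vector $(2,-1)$ and the known policies.

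### 3.2 Augmenting IS Estimators with Vector Weights

A weight $w\in\mathbb R^{k+1}$ at a pair $x$ stands for the task of estimating $w^\top Q(x)$. We split it into a part handled by annotations and a part passed forward.

**Definition 1** (Admissible weights). Going backward in time, define the subspaces
$$\begin{aligned}
\mathcal G(x)&=\mathrm{span}\{e_j:q_j(x)>0\},\\
\mathcal Z(x)&=\{y:\mathbf 1^\top y=0,\ D(x')y\in\mathcal Z(x')\text{ whenever }x\to x'\},\\
\mathcal F(x)&=\begin{cases}\{y:D(x')y\in\mathcal E(x')\text{ whenever }x\to x'\}&\text{if }\pi_b(x)>0,\\ \mathcal Z(x)&\text{if }\pi_b(x)=0,\end{cases}\\
\mathcal E(x)&=\mathcal F(x)+\mathcal G(x).
\end{aligned}$$

Weights in $\mathcal G(x)$ can be handed to annotators. Weights in $\mathcal Z(x)$ cancel identically and need no data. Weights in $\mathcal F(x)$ can be passed forward.

**Definition 2** (Splitting rule). A splitting rule is a family of linear maps $K(x):\mathcal E(x)\to\mathcal F(x)$ such that $w-K(x)w\in\mathcal G(x)$ for all $w\in\mathcal E(x)$.

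One always exists, since it suffices to split each vector of a basis of $\mathcal E(x)$.

**Definition 3** (Matrix-weighted PDIS). Fix a splitting rule $K$ and arbitrary baseline vectors $\tilde Q(x)\in\mathbb R^{k+1}$. Start from $z_1=e_0$ and set
$$y_t^a=K(s_t,a)D(s_t,a)z_t,\qquad u_t^a=D(s_t,a)z_t-y_t^a,\qquad z_{t+1}=\frac{y_t^{a_t}}{\pi_b(a_t|s_t)} .$$
The M-PDIS estimator for one trajectory is
$$\hat v^{\text{M-PDIS}}=\sum_t\Big[(\mathbf 1^\top z_{t+1})r_t+\sum_{a,j}\frac{c_t^{a,j}}{q_j(s_t,a)}u_{t,j}^a\,g_t^{a,j}-C_t\Big],$$
with control variates
$$C_t=\sum_a\Big(\frac{\mathbb 1[a_t=a]}{\pi_b(a|s_t)}-1\Big)(y_t^a)^\top\tilde Q(s_t,a)+\sum_{a,j}\Big(\frac{c_t^{a,j}}{q_j(s_t,a)}-1\Big)u^a_{t,j}\tilde Q_j(s_t,a).$$
Summands containing a zero denominator are omitted. With $N$ trajectories we take the average.

*Remark.* Let $k=0$. Without annotations, $K=1$ gives per-decision importance sampling (PDIS) [4] and its doubly robust (DR) version [5, 6]. With all counterfactual actions annotated, $K(x)=\pi_b(x)$ and $\tilde Q=0$ give C\*-PDIS.

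## 4 Theoretical Analyses

We treat bias first, then variance, and then estimators that exploit the Markov property. Full proofs are in Appendix A.

Recall the existing guarantee [1, Theorems 1 and 8]. For $k=0$, C-PDIS is unbiased if its augmented behavior policy covers $\pi_e$. Weights with this property exist only if
$$\pi_e(x)>0\ \Longrightarrow\ \pi_b(x)+q_0(x)>0\qquad\text{for all }x. \tag{1}$$

### 4.1 Bias Analyses for M-PDIS

**Assumption 2** (Support across policies). $D(x)e_0\in\mathcal E(x)$ for every pair $x$ in the first layer.

By backward induction, (1) implies this inclusion in every layer. So Assumption 2 is weaker than (1).

**Theorem 1** (Unbiasedness of M-PDIS). *Under Assumptions 1 and 2, M-PDIS is well defined and unbiased for every splitting rule and every baseline.*

The proof uses finiteness of the state space only for measurability and integrability.

**Theorem 2** (Necessity). *Suppose that $\bot\in\mathrm{Succ}(x)$ for all $x$, or that the graph is a tree. If an unbiased estimator exists for some sample size $N$, then Assumption 2 holds.*

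In natural cases the condition is explicit. Call a path an *exit path* if $\pi_e>0$ on all its pairs and its last pair is its only unsupported one.

**Corollary 3** (Which policies can be evaluated).

*(a) For $k=0$, Assumption 2 holds if and only if every exit path contains a pair with $q_0>0$.*

*(b) Let $q_0\equiv0$ and $\pi_j=(1-\alpha_j)\pi_b+\alpha_j\pi_e$, with distinct $\alpha_1,\dots,\alpha_k\in[0,1)$ and $k\geq1$. Suppose $q_1,\dots,q_k>0$ at all unsupported pairs. Then Assumption 2 holds if and only if, after any exit path, every continuation through pairs with $\pi_b+\pi_e>0$ contains at most $k-1$ further pairs with $\pi_e\ne\pi_b$.*

For example, annotations under $\pi_b$ alone allow $\pi_e$ to leave the support exactly when it follows $\pi_b$ from then on. Each additional interpolating annotator permits one more disagreement.

*Remark.* Theorem 2 needs some hypothesis on the graph. If two supported actions are known to lead to the same state, an annotation of one can substitute for an annotation of the other.

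### 4.2 Variance Analyses for M-PDIS

Fix a regular instance and let
$$\Gamma(x)=\sigma_R^2(x)\mathbf 1\mathbf 1^\top+\mathrm{Cov}_{s'\sim P(\cdot|x)}[V(s')],\qquad \nu=\mathbb V_{s\sim d_1}[V_0(s)].$$
Define quadratic forms backward in time by $\Phi_\bot=0$, $\Phi_s(z)=\sum_aH_{(s,a)}(D(s,a)z)$ and
$$H_x(w)=\min_{\substack{y\in\mathcal F(x),\,u\in\mathcal G(x)\\ y+u=w}}\Big\{\frac{y^\top\Gamma(x)y+\sum_{s'}P(s'|x)\Phi_{s'}(y)}{\pi_b(x)}+\sum_j\frac{\sigma_j^2(x)u_j^2}{q_j(x)}\Big\} \tag{2}$$
for $w\in\mathcal E(x)$, again omitting terms with zero denominators. The objective is a strictly convex quadratic in $u$, and the constraints are linear. Hence the minimizer $y=K^*(x)w$ is unique and linear in $w$.

When $\pi_b>0$ everywhere, the forms are matrices. Put $\Lambda=\mathrm{diag}(q_j/\sigma_j^2)$ and $M=(\Gamma+\sum_{s'}P(s'|x)\Phi_{s'})/\pi_b$. The first-order condition $u=\Lambda My$ gives the Riccati recursion
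$$K^*=(I+\Lambda M)^{-1},\qquad H_x=MK^*,\qquad \Phi_s=\sum_aD(s,a)H_{(s,a)}D(s,a).$$

To state optimality, *unroll* the graph into a tree whose states record the path so far, copying the policies and the annotation design. Call an estimator *history-unbiased* if it is unbiased on this tree, that is, even when the unknown distributions depend on the path. PDIS, DR, C-PDIS and M-PDIS are all history-unbiased under their support conditions.

**Theorem 4** (Minimum variance). *Under Assumptions 1 and 2, at a regular instance, M-PDIS with $K=K^*$ and $\tilde Q=Q$ has per-trajectory variance*
$$\mathsf V_{\rm tree}=\nu+\mathbb E_{s\sim d_1}[\Phi_s(e_0)].$$
*For every $N$, every history-unbiased estimator has variance at least $\mathsf V_{\rm tree}/N$ at this instance.*

A bandit is already a tree, so solving (2) gives the following.

**Corollary 5** (Bandits). *For $T=1$ and $k=0$, under (1), the smallest variance of an unbiased estimator at a regular instance is*
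$$\frac1N\Big(\nu+\mathbb E_{s\sim d_1}\sum_{a:\,\pi_e(a|s)>0}\frac{\pi_e(a|s)^2}{\pi_b(a|s)/\sigma_R^2(s,a)+q_0(s,a)/\sigma_0^2(s,a)}\Big).$$

For $q_0=1-\pi_b$ and $\sigma_0=\sigma_R$, this is the variance of C\*-IS [1, Theorem 6], so equal weights are optimal in that case. For unequal variances, C\*-IS pays the arithmetic mean $\pi_b\sigma_R^2+(1-\pi_b)\sigma_0^2$, while the optimum pays the harmonic mean.

### 4.3 Extensions to Estimators That Pool Trajectories

When paths merge, the Markov property allows a further reduction. Let $\mu(s)$ be the probability that $\pi_b$ visits $s$. Put $n(x)=\mu(s)\pi_b(x)$ and $n_j(x)=\mu(s)q_j(x)$. A *flow* is a family $y(x),u(x)\in\mathbb R^{k+1}$ satisfying
$$y(x)+u(x)=D(x)z(s),\qquad z(s)=\begin{cases}d_1(s)e_0&\text{if }s\in\mathcal S_1,\\ \sum_{\check x}P(s|\check x)y(\check x)&\text{otherwise.}\end{cases}\tag{3}$$
Define
$$\mathsf V_*=\nu+\min_{\text{flows}}\sum_x\Big[\frac{y(x)^\top\Gamma(x)y(x)}{n(x)}+\sum_j\frac{\sigma_j^2(x)u_j(x)^2}{n_j(x)}\Big].\tag{4}$$
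Here $0/0=0$, and a positive number divided by zero is $\infty$. We call the sum the *energy* of the flow. The flows of finite energy form an affine space on which the energy is a nonnegative quadratic, so a finite minimum is attained.

**Theorem 6** (Efficiency with exact unbiasedness). *Suppose Assumptions 1 and 2 hold.*

*(a) At every regular instance and for every $N$, every unbiased estimator has variance at least $\mathsf V_*/N$.*

*(b) There are estimators $\hat v_N$, unbiased for every $N$ and requiring no knowledge of the instance, and a nonzero polynomial $\Delta$ in the free coordinates of $(d_1,P,\bar R)$, such that $N\,\mathbb V[\hat v_N]\to\mathsf V_*$ at every regular instance with $\Delta\ne0$.*

*(c) The restriction $\Delta\neq0$ can be dropped if $\pi_b>0$ everywhere, or if $k=0$ and (1) holds.*

### 4.4 Practical Implications

Let $W_\pi(x)$ be the variance of the return obtained by starting at $x$ and then following $\pi$.

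**Missing annotations.** If annotations under $\pi_e$ are as precise as a real rollout, any fixed annotation rate brings the variance within a constant factor of on-policy evaluation. The constant depends on neither $T$ nor $\pi_b$.

**Proposition 7.** *At a regular instance with $k=0$, suppose $\sigma_0^2\le W_{\pi_e}$ and $q_0\ge p(1-\pi_b)$ for some $p\in(0,1]$. Then $\mathsf V_{\rm tree}\le\mathbb V_{\pi_e}[J]/p$.*

**Annotations under the behavior policy.** These can now be used without bias. If they are as noisy as a real rollout, however, their benefit is at most linear in the horizon.

**Proposition 8.** *At a regular instance with $k=1$, $\pi_1=\pi_b>0$ and $q_0\equiv0$, suppose $\sigma_1^2\ge W_{\pi_b}$ and $q_1\le\kappa\pi_b$. Then $\mathsf V_*\ge\mathsf V_{\rm none}/(1+\kappa T)$, where $\mathsf V_{\rm none}$ is (4) without annotations.*

**Choosing the weights.** One can compute $K$ and $\tilde Q$ from a model fitted on independent data. By Theorem 1, errors in that model affect only the variance. Annotators with unknown bias can still be used in this fit, as in [2].

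## 5 Examples

Both examples are exact calculations on a chain with one state per layer, two actions and uniform $\pi_b$.

**M-PDIS can beat every C-PDIS weighting by an exponential factor.** C-PDIS assigns nonnegative weights $w_t^a$, summing to one, to the factual and annotated actions at each step. Their distribution depends only on the current pair and on which annotations are available. It multiplies $r_t$ by
$$\prod_{l\le t}w_l^{a_l}\frac{\pi_e(a_l|s_l)}{\pi_{b^+}(a_l|s_l)},\qquad\text{where }\pi_{b^+}(a|s_l)=\mathbb E[w_l^a\mid s_l].$$

**Proposition 9.** *Let $k=0$ and let $\pi_e$ always play $\nearrow$. Let all rewards have mean $0$ and variance $1/T$. Annotate each counterfactual action independently with probability $p\in(0,1)$ and variance $\sigma_0^2=W_{\pi_e}$. Then $\mathsf V_{\rm tree}\le1/p$, whereas every C-PDIS estimator has per-trajectory variance at least*
$$\frac1T\Big(\frac{2(1-p)}{1+p-p^2}\Big)^T.$$

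The base exceeds one for $p<(3-\sqrt5)/2$. For $p=0.1$ and $T=20$, M-PDIS has variance at most $10$, and every C-PDIS estimator has variance above $1100$.

**The factor in Proposition 8 is sharp for $\kappa=1$.** Let $\pi_e=\pi_1=\pi_b$, and let annotator $1$ annotate every counterfactual action. Give the rewards mean $0$, variance $1$ at the last step and variance $\epsilon$ earlier. Give the annotations variance $1+T\epsilon$.

The return $J$ and the $T$ quantities $r_1+\dots+r_{t-1}+g_t$ are all unbiased, because the counterfactual action is also uniform. As $\epsilon\to0$, the variance of their average tends to $1/(1+T)$, while $\mathsf V_{\rm none}\to1$.

## 6 Related Work

The framework, and the idea of dividing weight between factual and counterfactual data, are due to Tang and Wiens [1]. For bandits, Mandyam et al. [2] combine annotations with DR estimation, and Xiang et al. [3] allocate a budget among several sources. The estimator favored in both papers uses annotations only in the reward model. It tolerates unknown annotation bias, but it requires ordinary common support, and its variance cannot fall below the annotation-free case of Corollary 5. Chae et al. [7] study a sequential problem in which experts label factual rewards and states. Sachdeva et al. [8] analyze deficient support in bandits without annotations.

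Without annotations, our two variance bounds reduce to those of Jiang and Li [5]; see also Kallus and Uehara [9]. Our control variates follow [5, 6]. Correcting one policy's Q-function toward another by a sum along the trajectory is the idea behind the performance difference lemma [10]. Recursion (2) is a form of Kalman-type fusion on a tree [11]. Theorem 6(b) uses classical U-statistics [12] for the polynomial constraints of the model. Algebraic methods for efficient estimation also appear in [13].

## 7 Discussion & Conclusion

Unbiased semi-offline evaluation does not require annotators to reason under the evaluation policy. Signed vector weights handle arbitrary known continuation policies, and they lead to both the exact support condition and the optimal variance.

Several limitations remain. The continuation policies must be known, and annotations must be conditionally independent and unbiased for them. The lower bounds concern finite models with time-dependent dynamics, and parameter sharing across time could permit more. The estimator in Theorem 6(b) requires polynomial elimination, so we do not claim that it is practical. Outside the cases in Theorem 6(c), we leave efficiency open on a set of measure zero. Whether human experts can annotate under a stated policy is an empirical question that we have not tested.

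## References

[1] S. Tang and J. Wiens. Counterfactual-augmented importance sampling for semi-offline policy evaluation. NeurIPS, 2023. arXiv:2310.17146.

[2] A. Mandyam, S. Tang, J. Yao, J. Wiens and B. E. Engelhardt. CANDOR: Counterfactual annotated doubly robust off-policy evaluation. CHIL, 2026. arXiv:2412.08052.

[3] B. Xiang, A. Eshragh, Y. Li and K. Wang. Budgeted multi-source counterfactual annotation for off-policy evaluation. arXiv:2610.10974, 2026.

[4] D. Precup, R. S. Sutton and S. Singh. Eligibility traces for off-policy policy evaluation. ICML, 2000.

[5] N. Jiang and L. Li. Doubly robust off-policy value evaluation for reinforcement learning. ICML, 2016.

[6] P. Thomas and E. Brunskill. Data-efficient off-policy policy evaluation for reinforcement learning. ICML, 2016.

[7] W. Chae, E. Nwankwo, H. Qin and A. Zhou. Optimal expert annotation for evaluating sequential decision policies from text records. arXiv:2609.26707, 2026.

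[8] N. Sachdeva, Y. Su and T. Joachims. Off-policy bandits with deficient support. KDD, 2020.

[9] N. Kallus and M. Uehara. Double reinforcement learning for efficient off-policy evaluation in Markov decision processes. JMLR, 2020.

[10] S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. ICML, 2002.

[11] K. C. Chou, A. S. Willsky and A. Benveniste. Multiscale recursive estimation, data fusion, and regularization. IEEE Trans. Automatic Control, 1994.

[12] W. Hoeffding. A class of statistics with asymptotically normal distribution. Ann. Math. Statist., 1948.

[13] K. Kobayashi and H. P. Wynn. Computational algebraic methods in efficient estimation. arXiv:1310.6515, 2013.

## Appendix A: Extended Theoretical Analyses

Write $x_t=(s_t,a_t)$ and $\delta_t=r_t\mathbf 1+V(s_{t+1})-Q(x_t)$. Given everything that precedes $(r_t,s_{t+1})$, this vector has mean zero and covariance $\Gamma(x_t)$.

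### A.1 M-PDIS: Bias Analyses

**Proof of Theorem 1.** We have $D(s_t,a)z_t\in\mathcal E(s_t,a)$ for all $a$. For $t=1$ this is Assumption 2. It propagates because $x_t$ is supported and $z_{t+1}\in\mathcal F(x_t)$. So the estimator is well defined.

Backward induction on the Bellman equation shows that $y^\top Q(x)=0$ for all $y\in\mathcal Z(x)$. Therefore
$$z_t^\top V(s_t)=\sum_{a:\,\pi_b(a|s_t)>0}(y_t^a)^\top Q(s_t,a)+\sum_a(u_t^a)^\top Q(s_t,a).$$
For $\tilde Q=Q$, the $t$-th summand of the estimator thus equals
$$z_t^\top V(s_t)-z_{t+1}^\top V(s_{t+1})+z_{t+1}^\top\delta_t+\sum_{a,j}\frac{c_t^{a,j}u^a_{t,j}}{q_j(s_t,a)}\big(g_t^{a,j}-Q_j(s_t,a)\big).$$
Summing over $t$ gives
$$\hat v^{\text{M-PDIS}}=V_0(s_1)+\sum_tz_{t+1}^\top\delta_t+\sum_{t,a,j}\frac{c_t^{a,j}u^a_{t,j}}{q_j(s_t,a)}\big(g_t^{a,j}-Q_j(s_t,a)\big).\tag{5}$$
At each step, reveal the action, the indicators, the annotations one by one, and then $(r_t,s_{t+1})$. All terms of (5) after the first are martingale differences, so the mean is $v$.

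For any baseline, $C_t$ has mean zero given the history up to $s_t$. Hence the mean does not depend on $\tilde Q$. ∎

The next lemma is used for both necessity and optimality.

**Lemma 10.** *Let $d_1>0$. For each path $h$ with last pair $x$, let a vector $u(h)$ be given and set $y(h)=D(x)y(h^-)-u(h)$, reading $y(h^-)=d_1(s_1)e_0$ for paths of length one. Suppose that:*

1. *$u(h)\in\mathcal G(x)$, and $u(h)=0$ if $h^-$ contains an unsupported pair;*
2. *$\mathbf 1^\top y(h)=0$ if $h$ contains an unsupported pair.*

*Then $y(h)\in\mathcal F(x)$ whenever $h^-$ contains no unsupported pair. In particular, Assumption 2 holds.*

*Proof.* If $h$ contains an unsupported pair, then $\mathbf 1^\top y(h)=0$, and $y(hx')=D(x')y(h)$ for every extension $hx'$. Backward induction gives $y(h)\in\mathcal Z(x)$. This proves the claim when $x$ is unsupported.

If $h$ contains no unsupported pair, a second backward induction gives $D(x')y(h)=y(hx')+u(hx')\in\mathcal E(x')$ for every extension. So $y(h)\in\mathcal F(x)$. Paths of length one yield Assumption 2. ∎

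**Proof of Theorem 2.** Average out any internal randomness of the estimator $\hat v$. Fix $d_1>0$, and consider instances with $|\bar R|<1/T$ whose rewards and annotations take the values $\pm1$. These exist because $|Q_j|<1$.

Let the *skeleton* consist of all states, actions and indicators in the dataset. Its distribution does not involve $\bar R$. Given the skeleton, the observed values are independent signs, so the conditional mean of $\hat v$ is a polynomial in their means. The linear part of this polynomial has the form
$$\sum_{i,t}\omega_{i,t}\,\bar R(x_t^{(i)})+\sum_{i,t,a,j}\omega_{i,t}^{a,j}\,Q_j(s_t^{(i)},a),$$
where $i$ indexes trajectories. The coefficients depend only on the skeleton, and $\omega_{i,t}^{a,j}=0$ if that annotation is absent.

For $h=(x_1,\dots,x_t)$, let $p(h)=\prod_{l=2}^tP(s_l|x_{l-1})$. If trajectory $i$ begins with $(h^-,s_t)$, the probability of the skeleton contains the factor $p(h)$. Hence there are polynomials $\phi(h;P)$ and $u_j(h;P)$ in $P$ such that
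$$\sum_i\mathbb E\big[\omega_{i,t}\mathbb 1[i\text{ begins with }h]\big]=p(h)\phi(h;P),$$
$$\sum_i\mathbb E\big[\omega^{a_t,j}_{i,t}\mathbb 1[i\text{ begins with }(h^-,s_t)]\big]=p(h)u_j(h;P).$$
The vectors $u(h;P)$ satisfy condition 1 of Lemma 10, and $\phi(h;\cdot)=0$ if $h$ contains an unsupported pair. Define $y(h;P)$ as in that lemma, so that
$$\mathbf 1^\top y(h;P)=d_1(s_1)\prod_{l\le t}\pi_e(x_l)-\sum_{l\le t}\sum_ju_j(x_1,\dots,x_l;P)\prod_{l<l'\le t}\pi_j(x_{l'}).$$

Both $v$ and $Q_j$ are linear in $\bar R$. Expand them as sums over paths and compare the coefficients of $\bar R(x)$ in the polynomial identity $\mathbb E\hat v=v$. This gives
$$\sum_{h\text{ ending in }x}p(h)\big[\mathbf 1^\top y(h;P)-\phi(h;P)\big]=0.\tag{6}$$

In a tree, (6) has one term. Condition 2 of Lemma 10 then holds for any $P$ that is positive on all successors.

If termination is always possible, the variables $P(s'|\check x)$ with $s'\neq\bot$ range over a set with nonempty interior. So (6) is a polynomial identity in them. The $p(h)$ appearing in it are distinct monomials of the same degree $t-1$. The part of (6) of that degree gives $\mathbf 1^\top y(h;0)=\phi(h;0)$ for each $h$. Condition 2 therefore holds at $P=0$.

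In both cases Lemma 10 applies. ∎

**Proof of Corollary 3.** (a) Here $\mathcal Z(x)=\{0\}$. Thus $\mathcal E(x)=\{0\}$ exactly when $q_0(x)=0$ and one of the following holds: $x$ is unsupported, or $x\to x'$ for some $x'$ with $\pi_e(x')>0$ and $\mathcal E(x')=\{0\}$. Unwinding this recursion gives the claim.

(b) Put $\alpha_0=1$. To a continuation $x\to x'_1\to\dots\to x'_l$, with $l\ge0$, associate the polynomial
$$f(\alpha)=\prod_{i=1}^l\big((1-\alpha)\pi_b(x_i')+\alpha\pi_e(x'_i)\big).$$
Then $y\in\mathcal Z(x)$ if and only if $\sum_jy_jf(\alpha_j)=0$ for all such $f$. The polynomial $f$ is nonzero exactly when $\pi_b+\pi_e>0$ at every $x_i'$. Its degree is then the number of disagreeing pairs.

Let $x$ end an exit path. If all degrees are below $k$, Lagrange interpolation at $\alpha_1,\dots,\alpha_k$ gives $y\in\mathcal Z(x)$ with $y_0=1$, and hence $e_0\in\mathcal E(x)$. If this holds for all exit paths, backward induction gives $e_0\in\mathcal F$ at the end of every path on which both $\pi_e$ and $\pi_b$ are positive. Assumption 2 follows.

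If some degree is at least $k$, the prefixes of that continuation give polynomials of all degrees $0,\dots,k$. These span the polynomials of degree at most $k$, so $\mathcal Z(x)=\{0\}$. Since $q_0\equiv0$, backward induction along the exit path gives $\mathcal E\subseteq\{y:y_0=0\}$ at each of its pairs. Assumption 2 fails at the first pair. ∎

### A.2 The Variance Lower Bound

For vectors $\eta(x)\in\mathbb R^{k+1}$, define
$$\dot Q(x)=\eta(x)+\sum_{x\to x'}P(s'|x)D(x')\dot Q(x'),\qquad \ell(\eta)=\sum_{s\in\mathcal S_1,\,a}d_1(s)\pi_e(a|s)\dot Q_0(s,a).$$
Take the inner product of (3) with $\dot Q(x)$ and sum over $x$. The layers telescope, so every flow satisfies
$$\ell(\eta)=\sum_x\big[y(x)^\top\eta(x)+u(x)^\top\dot Q(x)\big].\tag{7}$$

**Proof of Theorem 6(a).** Let $\hat v$ be unbiased, with finite variance at the given instance. Fix $\beta\in\mathbb R$ and vectors $\xi(x)$. For small $\epsilon$, construct a new instance as follows, holding the function $V$ in the exponents fixed:

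- Tilt $d_1$ by $\exp(\epsilon\beta V_0(s))$.
- Tilt the law of $(r,s')$ at $x$ by $\exp(\epsilon\,\xi(x)^\top(r\mathbf 1+V(s')))$. This preserves their independence.
- Tilt $G_j(x)$ exponentially so that its mean is the new $Q_j(x)$. This is possible because $\sigma_j^2(x)>0$.

At $\epsilon=0$, the derivative of $Q$ is $\dot Q$ with $\eta=\Gamma\xi$, and the derivative of $v$ is $\beta\nu+\ell(\Gamma\xi)$. The scores of the successive draws are orthogonal. So the Fisher information per trajectory is $\beta^2\nu+\|L\xi\|^2$, where $L$ is the linear map
$$L\xi=\Big(\sqrt{n(x)}\,\Gamma(x)^{1/2}\xi(x),\ \ \sqrt{n_j(x)}\,\dot Q_j(x)/\sigma_j(x)\Big)_{x,j}.$$
The moment assumption makes the likelihood ratio differentiable in $L^2$. The Cramér–Rao inequality therefore gives
$$\big(\beta\nu+\ell(\Gamma\xi)\big)^2\le N\,\mathbb V[\hat v]\,\big(\beta^2\nu+\|L\xi\|^2\big).$$

Put $C=N\mathbb V[\hat v]-\nu$. Taking $\xi=0$ shows that $C\ge0$. Taking $\beta=0$ shows that $L\xi=0$ implies $\ell(\Gamma\xi)=0$. If $\ell(\Gamma\xi)\ne0$, rescale $\xi$ so that $\ell(\Gamma\xi)=\|L\xi\|^2$ and take $\beta=1$. In all cases,
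$$\ell(\Gamma\xi)^2\le C\|L\xi\|^2 .$$
Hence $\ell(\Gamma\xi)=\langle(\zeta,\zeta'),L\xi\rangle$ for all $\xi$, for some vector $(\zeta(x),\zeta_j'(x))_{x,j}$ of squared norm at most $C$.

Set $u_j(x)=\sqrt{n_j(x)}\,\zeta'_j(x)/\sigma_j(x)$, and let (3) determine $y$. Comparing with (7) for all $\xi$ gives $\Gamma(x)y(x)=\sqrt{n(x)}\,\Gamma(x)^{1/2}\zeta(x)$. By Cauchy–Schwarz, $y(x)^\top\Gamma(x)y(x)\le n(x)\|\zeta(x)\|^2$. This flow has energy at most $C$, so $\mathsf V_*\le N\mathbb V[\hat v]$. ∎

Applying this to M-PDIS shows that $\mathsf V_*$ is finite under Assumption 2.

### A.3 M-PDIS: Variance Analyses

**Proof of Theorem 4.** The terms of (5) are orthogonal, so the variance is
$$\nu+\mathbb E\sum_{t,a}\Big[\frac{(y_t^a)^\top\Gamma(s_t,a)y_t^a}{\pi_b(a|s_t)}+\sum_j\frac{\sigma_j^2(s_t,a)(u^a_{t,j})^2}{q_j(s_t,a)}\Big].$$
For $K=K^*$, the conditional mean of the sum from time $t$ onward is $\Phi_{s_t}(z_t)$. This follows by backward induction from (2) and the identity $\pi_b\Phi_{s'}(y/\pi_b)=\Phi_{s'}(y)/\pi_b$. The variance is therefore $\mathsf V_{\rm tree}$.

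Unrolling preserves regularity, the subspaces of Definition 1 and the forms in (2). By Theorem 6(a), it remains to show that $\mathsf V_*\ge\mathsf V_{\rm tree}$ on a tree.

Take a flow of finite energy. If $n_j(x)=0$, then $u_j(x)=0$. If $n(x)=0$, then $\mathbf 1^\top y(x)=0$, because $\sigma_R^2(x)>0$. After division by $p(h)$, the flow satisfies the hypotheses of Lemma 10. Thus $y(x)\in\mathcal F(x)$ and $u(x)\in\mathcal G(x)$ whenever $\mu(s)>0$.

We claim that the subtree at any such $s$ has energy at least $\Phi_s(z(s))/\mu(s)$. By induction, a child $s'$ of a supported pair $x=(s,a)$ contributes at least
$$\frac{\Phi_{s'}(P(s'|x)y(x))}{\mu(s)\pi_b(x)P(s'|x)}=\frac{P(s'|x)\Phi_{s'}(y(x))}{\mu(s)\pi_b(x)}.$$
Add the energy at the pairs $(s,a)$, discard the nonnegative energy below unsupported pairs, and apply (2). This proves the claim. Summing over $s\in\mathcal S_1$ gives total energy at least $\sum_sd_1(s)\Phi_s(e_0)$. ∎

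### A.4 Attaining the Bound

We use two classical facts.

- *Jacobian criterion.* If $r$ real polynomials are algebraically independent, then some $r\times r$ minor of their Jacobian is a nonzero polynomial.
- *Hoeffding's projection* [12]. A U-statistic of $N$ independent, identically distributed observations with a fixed square-integrable kernel equals its mean, plus its first-order projection, plus a remainder of mean square $O(N^{-2})$.

**Proof of Theorem 6(b).** Let $\theta$ list the free coordinates of $(d_1,P,\bar R)$. Associate a vector $X$ with each trajectory. Its coordinate $X_0$ is M-PDIS with a fixed splitting rule and $\tilde Q=0$. The other coordinates are:

- the indicators of visiting each state, each pair and each transition;
- the reward at each pair, set to zero if the pair is not visited;
- the indicator and value of each annotation $(x,j)$, set to zero if it is absent.

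All moments of $X$ are finite, and $m(\theta)=\mathbb EX$ is a polynomial map. Write $\partial m$ for its Jacobian.

*Step 1: an efficient linear statistic.* Fix a regular instance and a minimizing flow in (4). Define
$$\varphi=V_0(s_1)-v+\sum_t\frac{y(x_t)^\top\delta_t}{n(x_t)}+\sum_{t,a,j}\frac{c_t^{a,j}u_j(s_t,a)}{n_j(s_t,a)}\big(g_t^{a,j}-Q_j(s_t,a)\big),$$
omitting terms with zero denominators. It has mean zero and, by orthogonality, variance $\mathsf V_*$. It is affine in $X$, so $\varphi=b^\top(X-m(\theta))$ for some $b$.

Hold the function $\varphi$ fixed and perturb $\theta$ in a direction $\dot\theta$. Put $\eta(x)=\dot{\bar R}(x)\mathbf 1+\sum_{s'}\dot P(s'|x)V(s')$. The conditional means of the residuals vanish at $\theta$, so the derivative of $\mathbb E\varphi$ is
$$\sum_s\dot d_1(s)V_0(s)+\sum_{x:\,n(x)>0}y(x)^\top\eta(x)+\sum_xu(x)^\top\dot Q(x).$$
If $n(x)=0$, then $y(x)^\top\Gamma(x)y(x)=0$. By regularity, $\mathbf 1^\top y(x)=0$ and $y(x)^\top V(s')$ is constant on $\mathrm{Succ}(x)$. Hence $y(x)^\top\eta(x)=0$.

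By (7), the derivative is therefore $\dot v$. This is also the derivative of $\mathbb EX_0$. If $b_0$ denotes the vector with $b_0^\top X=X_0$, we conclude that
$$(b-b_0)^\top\partial m(\theta)=0.\tag{8}$$

*Step 2: polynomial constraints.* Choose a maximal algebraically independent set $\{m_i:i\in I\}$ of coordinates of $m$. For each $l\notin I$, choose a nonzero polynomial $f_l(w_I,w_l)$ with $f_l\circ m\equiv0$ and with the least possible degree in $w_l$. That degree is positive, and minimality implies $(\partial f_l/\partial w_l)\circ m\not\equiv0$.

Let $\Delta$ be the product of these compositions and a nonzero maximal minor of $\partial m_I$. Where $\Delta(\theta)\ne0$, the gradients $\nabla f_l(m(\theta))$ are linearly independent and annihilate $\partial m(\theta)$, whose rank is at least $|I|$. They therefore span its left kernel. By (8), there are coefficients $\lambda^*$ with
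$$b=b_0+\sum_l\lambda_l^*\nabla f_l(m(\theta)).\tag{9}$$

*Step 3: the estimator.* Reserve $N_0=\lceil\sqrt N\rceil$ trajectories as a pilot. On the others, compute the average $\bar X$ and U-statistics $U_l$. To form $U_l$, replace each monomial of $f_l$ by the average of the corresponding products over distinct trajectories. At every instance, $\mathbb EU_l=f_l(m(\theta))=0$. Moreover,
$$U_l=\nabla f_l(m)^\top(\bar X-m)+\text{a remainder of mean square }O(N^{-2}).$$

Let $B$ be the covariance matrix of $(X_0,(\nabla f_l(m)^\top X)_l)$. Let $\hat B$ be its plug-in estimate from the pilot mean and covariance. It is positive semidefinite and polynomial in sample moments, so $\mathbb E\|\hat B-B\|^2=O(1/N_0)$.

Put $A(\lambda)=(1,\lambda)^\top B(1,\lambda)$, and define $\hat A$ in the same way from $\hat B$. Let $\hat\lambda$ minimize $\hat A(\lambda)+N_0^{-1/4}\|\lambda\|^2$, and set
$$\hat v_N=\bar X_0+\sum_l\hat\lambda_lU_l .$$
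For the finitely many $N$ that are too small to form the $U_l$, average $X_0$ over all trajectories instead.

Comparison with $\lambda=0$ gives $\|\hat\lambda\|^2\le N_0^{1/4}\hat B_{00}$. So $\hat v_N$ is integrable, and conditioning on the pilot shows that it is unbiased.

By (9), $A(\lambda^*)=\mathsf V_*$. By the definition of $\hat\lambda$,
$$A(\hat\lambda)\le\hat A(\lambda^*)+N_0^{-1/4}\|\lambda^*\|^2+\|\hat B-B\|\big(1+N_0^{1/4}\hat B_{00}\big),$$
and so $\mathbb EA(\hat\lambda)\le\mathsf V_*+O(N_0^{-1/4})$. The linear part of $\hat v_N-v$ has mean square $\mathbb EA(\hat\lambda)/(N-N_0)$, and the remainder has mean square $O(N_0^{1/4}N^{-2})$. Thus $\limsup N\mathbb V[\hat v_N]\le\mathsf V_*$. Part (a) gives convergence. ∎

**Proof of Theorem 6(c).** It suffices to replace Step 2 by a construction that gives (9) at every regular instance.

If $\pi_b>0$ everywhere, let $\vartheta=\theta$. If $k=0$ and (1) holds, let $\vartheta$ list the free coordinates of:

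- $d_1$;
- $P(\cdot|x)$ and $\bar R(x)$ at pairs with $n(x)>0$;
- $Q_0(x)$ at pairs with $n(x)=0<n_0(x)$.

These sets of pairs are the same at all regular instances. In both cases three properties hold.

First, $m=\tilde m(\vartheta)$ for a polynomial map $\tilde m$. In the second case this follows from the Bellman equation and (1).

Second, $\partial\vartheta/\partial\theta$ is onto. In the second case, the derivative of the listed $Q_0(x)$ with respect to the corresponding $\bar R(x)$ is triangular with unit diagonal, and the other entries of $\vartheta$ are other coordinates of $\theta$.

Third, $\vartheta=\Psi(m)$, where each entry of $\Psi$ is a coordinate or a ratio of coordinates whose denominator is positive at regular instances.

Let the $f_l$ be the entries of $w-\tilde m(\Psi(w))$, multiplied by a product of powers of these denominators so that they become polynomials. They vanish at $m(\theta)$ for regular instances, and hence for all $\theta$. At a regular instance, their Jacobian is a positive multiple of $I-\partial\tilde m\,\partial\Psi$. Equation (8) and the second property give $(b-b_0)^\top\partial\tilde m=0$. So $b-b_0$ lies in the row space of this Jacobian, which is (9). ∎

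### A.5 Dependence on the Horizon

**Proof of Proposition 7.** Here $\pi_b+q_0>0$ everywhere, so $\mathcal E(x)=\mathbb R$. Identifying the forms with scalars, (2) becomes
$$H_x^{-1}=\frac{\pi_b(x)}{\Gamma(x)+\sum_{s'}P(s'|x)\Phi_{s'}}+\frac{q_0(x)}{\sigma_0^2(x)} .$$
Let $W(s)$ be the variance of the return from $s$ under $\pi_e$. Then $W_{\pi_e}(x)=\Gamma(x)+\sum_{s'}P(s'|x)W(s')$.

Suppose $\Phi_{s'}\le W(s')/p$ in the next layer. Then
$$H_x^{-1}\ge\frac{p\pi_b(x)+p(1-\pi_b(x))}{W_{\pi_e}(x)}=\frac p{W_{\pi_e}(x)}.$$
Hence $\Phi_s\le\sum_a\pi_e(a|s)W_{\pi_e}(s,a)/p\le W(s)/p$. By induction, $\mathsf V_{\rm tree}\le\nu+\mathbb EW(s_1)/p\le\mathbb V_{\pi_e}[J]/p$. ∎

**Proof of Proposition 8.** Let $d_e(x)$ be the probability that $\pi_e$ visits $x$. Then $\mathsf V_{\rm none}=\nu+\sum_xd_e(x)^2\Gamma_{00}(x)/n(x)$. Let $d_b(x|\check x)$ be the probability of visiting $x$ when starting at $\check x$ and following $\pi_b$, with $d_b(x|x)=1$.

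Solving (3) for a flow of finite energy gives
$$y(x)=d_e(x)e_0-\sum_{\check x}u_1(\check x)d_b(x|\check x)e_1,$$
where sums over $\check x$ are restricted to $n_1(\check x)>0$. Apply the triangle inequality for the seminorm defined by $\Gamma(x)$, and then Cauchy–Schwarz:
$$d_e(x)^2\Gamma_{00}(x)\le\Big[n(x)+\sum_{\check x}n_1(\check x)d_b(x|\check x)\Big]\Big[\frac{y(x)^\top\Gamma(x)y(x)}{n(x)}+\sum_{\check x}\frac{u_1(\check x)^2}{n_1(\check x)}d_b(x|\check x)\Gamma_{11}(x)\Big].$$
The first bracket is at most $(1+\kappa T)n(x)$, since each layer contributes at most $\kappa n(x)$ to the sum.

Divide by $n(x)$ and sum over $x$. The law of total variance gives $\sum_xd_b(x|\check x)\Gamma_{11}(x)\le W_{\pi_b}(\check x)\le\sigma_1^2(\check x)$. Therefore $\mathsf V_{\rm none}-\nu\le(1+\kappa T)(\mathsf V_*-\nu)$, which implies the claim. ∎

**Proof of Proposition 9.** The upper bound is Proposition 7, since $\mathbb V_{\pi_e}[J]=1$.

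In C-PDIS, the coefficient of $r_T$ is a product of $T$ independent factors. Each factor vanishes unless the factual action is $\nearrow$. Given that action, its weight is forced to be $1$ with probability $1-p$, namely when there is no annotation. Otherwise the weight has some conditional mean $\bar w$, and its second moment is at least $\bar w^2$. Also,
$$\pi_{b^+}(\nearrow|s_t)\le\tfrac12(1-p+p\bar w)+\tfrac12p=\tfrac12(1+p\bar w).$$
By Cauchy–Schwarz, $(1+p\bar w)^2\le(1-p+p\bar w^2)\big(\frac1{1-p}+p\big)$. So each factor has second moment at least
$$\frac{2(1-p+p\bar w^2)}{(1+p\bar w)^2}\ge\frac{2(1-p)}{1+p-p^2}.$$
Finally, condition on everything except $r_T$, which has variance $1/T$. The law of total variance gives the bound. ∎
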